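# Sharp Exponential Bounds on the Number of KKT Solves for Mathematical Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing a smooth strongly convex function subject to $m$ complementarity constraints $0\le x\perp y\ge0$. The objective is accessed by evaluations and by calls to a nonlinear programming solver. Subject to a compactness condition, a subproblem may have any auxiliary variables, any smooth constraints, and any smooth term added to the objective, all chosen from earlier answers. The solver returns some first-order critical point that is no worse than a given feasible starting point. We prove that the worst-case number of evaluations and calls needed to find an M-stationary point is $\Theta(2^m/\sqrt m)$ for deterministic methods and $\Theta(2^{m/2})$ for randomized methods. The lower bounds hold for accuracy $2^{-O(m)}$ and condition number $2^{O(m)}$. The upper bounds use branch problems only and give B-stationary points. In contrast, one call on the Lin–Fukushima relaxation gives approximate C-stationarity, and it gives approximate M-stationarity if the answer also satisfies a prescribed lower bound on the Hessian of the Lagrangian.

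**Key Words.** mathematical program with complementarity constraints, relaxation, (B-, M-, C-) stationarity, oracle complexity, mountain pass.

**AMS subject classifications.** 90C30, 90C33, 90C60.

## 1 Introduction

We study the mathematical program with complementarity constraints

$$\begin{aligned}\min\quad& f(z)\\ \text{s.t.}\quad& x\ge0,\ \ y\ge0,\ \ x^Ty=0,\end{aligned}\tag{1.1}$$

where $z=(x,y)\in R^m\times R^m$ and $f$ is smooth and strongly convex. The MPEC linear independence constraint qualification holds everywhere. The feasible set is the union of $2^m$ orthants, called branches, and the problem is convex on each of them.

A common approach to such problems is to pass a sequence of smooth subproblems to a nonlinear programming solver. Following Scholtes [18], Lin and Fukushima [12] proposed the relaxation

$$\begin{aligned}\min\quad& f(z)\\ \text{s.t.}\quad& x_iy_i\le t^2,\quad (x_i+t)(y_i+t)\ge t^2,\quad i=1,\dots,m.\end{aligned}\tag{1.2}$$

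They showed that limits of its KKT points as $t\to0$ are C-stationary. The limits are M-stationary if the Hessians of the Lagrangians are uniformly bounded below on the tangent spaces.

Much later work has tried to dispense with second-order hypotheses. The relaxations in [9, 10] give M-stationary limits from exact KKT points, but Kanzow and Schwartz [11] showed that they lose this property under inexact solution. Hybrid methods [13, 16] solve problems on branches and reach B-stationary points after finitely many calls under suitable assumptions; see [6] for a randomized branch method. This leaves a basic question. Can some choice of relaxations, penalties, liftings and branch problems, with warm starts, reach an M-stationary point in a moderate number of calls?

In this paper, we answer the question for solvers that guarantee only first-order criticality and descent, and for subproblems in which $f$ occurs only as a summand of the objective. In the worst case over objectives and valid answers, the numbers of requests are as follows.

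| Goal | Guarantee of the solver | Requests |
|---|---|---|
| approximate C-stationarity | criticality, descent | $1$ |
| approximate M-stationarity | criticality, descent, Hessian bound of [12] | $1$ |
| M-stationarity to accuracy $2^{-am}$, deterministic | criticality, descent | $\Theta(2^m/\sqrt m)$ |
| M-stationarity to accuracy $2^{-am}$, randomized | criticality, descent | $\Theta(2^{m/2})$ |

Here $a$ is an absolute constant. The last two rates are attained with branch problems alone. Thus no smooth reformulation in this model saves more than a constant factor.

The closest lower bounds we know concern local search on the hypercube by vertex queries: those of Llewellyn, Tovey and Trick [14], Aldous [2] and Aaronson [1]. We use the separator adversary of [14] and the random walk of [1]. Their bounds do not apply directly, since one relaxed problem ranges over all branches at once.

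The new step is to construct convex objectives on which an arbitrary subproblem can be answered by disclosing at most two vertices of a cube. The construction draws on the role of C-stationary points as saddles [8] and on the monotonicity trick of Struwe [19], in the form given by Jeanjean [7]. Maxima of simple pieces are standard hard functions in convex and mixed-integer convex optimization [15, 4].

The next section states the model and proves the upper bounds. Section 3 constructs the objectives. Section 4 proves the lower bounds, which are the main results.

## 2 The Model and Some Upper Bounds

A feasible point $z$ of problem (1.1) is *$\varepsilon$-C-stationary* if there is $(u,v)$ with $\|(u,v)-\nabla f(z)\|_\infty\le\varepsilon$ such that
$$u_ix_i=v_iy_i=0,\qquad u_iv_i\ge0,\qquad i=1,\dots,m.$$
It is *$\varepsilon$-M-stationary* if, in addition, each $i$ satisfies $u_iv_i=0$ or $u_i,v_i>0$. It is *B-stationary* if these conditions hold with $\varepsilon=0$ and $u_i,v_i\ge0$ whenever $x_i=y_i=0$; see [17].

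A *subproblem* has the form

$$\min\ f(z)+r(\zeta)\quad\text{s.t.}\quad c_j(\zeta)\le0,\ \ j=1,\dots,J,\qquad \zeta=(z,s),\tag{2.1}$$

where $s$ has any finite dimension and $r,c_j$ are $C^1$ functions specified by the method. Equalities are written as two inequalities. We require that, for some $C\ge0$, the function $r+C\|z\|$ have compact sublevel sets on the feasible set.

A feasible $\zeta$ is *critical* if there are $\zeta^k\to\zeta$ and $\lambda^k\ge0$ with
$$\nabla(f+r)(\zeta^k)+\sum_j\lambda_j^k\nabla c_j(\zeta^k)\to0,\qquad \lambda^k_jc_j(\zeta^k)\to0\ \text{ for all } j.$$
This is the complementary approximate KKT condition of [3], which every local minimizer satisfies. It is equivalent to the KKT conditions when the constraints, in their original form, satisfy the Mangasarian–Fromovitz constraint qualification.

A *method* makes requests of two kinds.

- An *evaluation* at $z$ returns $f$ and all its derivatives at $z$.
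- A *solve* specifies a subproblem and a feasible point $\zeta^0$. It returns any critical point $\zeta$ with $(f+r)(\zeta)\le(f+r)(\zeta^0)$, together with an evaluation at its $z$-part.

Requests may depend on all earlier answers, and computation between requests is free. Randomized methods are assumed measurable. For $a>0$, let
$$\mathcal C_m(a)=\{f\in C^\infty(R^{2m}):\ 2^{-am}I\preceq\nabla^2f\preceq I,\ \|\nabla f(0)\|\le1\}.$$

We first record a quantitative form of Theorems 3.3 and 3.4 of [12].

**Theorem 2.1** *Given $m,a$, $\varepsilon\in(0,1]$ and $\alpha\ge0$, there are $t,\rho>0$ such that the following holds for all $f\in\mathcal C_m(a)$. Let $z$ be an answer to problem (1.2) started at $0$. Obtain $\hat z$ by replacing every coordinate not exceeding $\rho$ by zero. Then $\hat z$ is $\varepsilon$-C-stationary. If the Hessian of the Lagrangian at $z$ is at least $-\alpha I$ on the tangent space of the active constraints, then $\hat z$ is $\varepsilon$-M-stationary.*

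Proof: Since $f(z)\le f(0)$, we have $\|\nabla f(z)\|\le G:=1+2^{am+1}$. Put
$$\rho=\frac{\varepsilon}{2(1+\alpha)\sqrt{2m}},\qquad t=\rho\sqrt{\varepsilon/(2G)}.$$
Feasibility in (1.2) gives $x_i,y_i>-t$ and $\min(x_i,y_i)\le t$. Hence $\hat z$ is feasible for (1.1) and $\|\nabla f(\hat z)-\nabla f(z)\|\le\varepsilon/2$.

At most one constraint per pair is active [12, Theorem 2.1], and its gradient is nonzero. So $z$ is a KKT point. The $i$th pair $(u,v)$ of $\nabla f(z)$ is either $0$, or $-\gamma(y_i,x_i)$ with the first constraint active, or $\gamma(y_i+t,x_i+t)$ with the second active, where $\gamma\ge0$. In all cases $uv\ge0$. If $x_i>\rho$, then $|u|\le Gt^2/\rho^2=\varepsilon/2$, and symmetrically for $y_i$. This proves the first assertion.

For the second, only the case $x_iy_i=t^2$ with $0<y_i\le x_i\le\rho$ remains, up to symmetry. The tangent direction $(x_i,-y_i)$ gives $2\gamma x_iy_i\le(1+\alpha)(x_i^2+y_i^2)$. Therefore $|u|=\gamma y_i\le(1+\alpha)\rho\le\varepsilon/2$. □

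Let $Q_m=\{-1,1\}^m$ be the hypercube graph. The next theorem adapts the strategies of [14] and [2].

**Theorem 2.2** *For smooth strongly convex $f$, a B-stationary point of problem (1.1) can be found with $O(2^m/\sqrt m)$ solves deterministically, and with an expected number $O(2^{m/2})$ of solves by a randomized method. Only branch problems are solved.*

Proof: Index the branches by $Q_m$. A solve on a branch returns its unique minimizer. If this point is not B-stationary, a negative partial derivative at a pair with $x_i=y_i=0$ identifies a neighboring branch with a strictly smaller optimal value. Fix one such neighbor and call it the successor.

The randomized method solves $k=\lceil2^{m/2}\rceil$ independent uniform branches and follows successors from the best. The expected number of branches better than all the samples is at most $2^m/(k+1)$, which gives the bound.

For the deterministic method, we claim that, for large $m$, every $U\subseteq Q_m$ with $|U|\ge2^m/\sqrt m$ has a subset of size $O(|U|/\sqrt m)$ whose removal leaves components of size at most $3|U|/4$.

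Let $\psi(\sigma)=\sum_ie_i\sigma_i$ with independent random signs $e_i$. The fraction of pairs in $U\times U$ at distance less than $m/4$ is at most $\sqrt m\exp(-m/8)$. For any other pair, $|\psi(\sigma)-\psi(\sigma')|\le b\sqrt m$ has probability at most $1/8$, if $b>0$ is a small constant. So for some signs, fewer than a quarter of all pairs satisfy this inequality. The lower and upper quartiles of $\psi$ on $U$ then differ by more than $b\sqrt m$. One level set between them has at most $2|U|/(b\sqrt m)$ vertices of $U$, and this set proves the claim.

Start by solving one branch, and stop whenever a B-stationary point appears. The successor of the best solved branch is unsolved. Let $U$ be its component among the unsolved branches, solve the separating subset of $U$, and repeat. The new successor again lies in $U$, so $|U|$ shrinks by a factor of at most $3/4$ each time. Once $|U|<2^m/\sqrt m$, solve all of $U$. The best branch can then have no successor. The costs sum to $O(2^m/\sqrt m)$. □

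## 3 A Family of Convex Objectives

From now on $m=n+1$ is large. The first $n$ pairs select a vertex of $Q_n$, and the last pair is denoted by $\xi=(\xi_1,\xi_2)$.

We use the standard regularized maximum. Let $Y_k$ be independent random variables with a fixed even $C^\infty$ density, supported in $[-1/2,1/2]$ and bounded by $2$. Put
$$\operatorname{smax}_\gamma(b)=E\max_k(b_k+\gamma Y_k).$$
This function is smooth, convex and nondecreasing, commutes with adding a constant, and lies between $\max b$ and $\max b+\gamma/2$. Its second partial derivatives are $O(1/\gamma)$. Its gradient $\lambda$ is a probability vector, whose entries we call weights. An argument at least $\gamma$ below another has weight zero and may be deleted.

For $\gamma=1$ and $D_k=\operatorname{smax}_1(b)-b_k$, we have

$$D_k\le\tfrac1{50}\ \Rightarrow\ \lambda_k\ge\tfrac35,\qquad\quad \lambda_k>0\ \Rightarrow\ D_k\le2(1-\lambda_k).\tag{3.1}$$

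To see this, let $Y=\max_{j\ne k}(b_j+Y_j)-b_k-Y_k$. Then $D_k=EY_+$ and $1-\lambda_k=\Pr(Y>0)$. The density of $Y$ is at most $2$, so $\Pr(Y>0)\le1/5+10D_k$. If $\lambda_k>0$, then $Y\le2$.

We next define functions of $\xi$. Fix a smooth $\beta:R^2\to[0,1]$ that equals $1$ within distance $1/4$ of $(1,0)$ and $(0,1)$ and vanishes beyond distance $1/2$ from them. Fix $\kappa\in(0,1/100]$ with $\kappa\|\nabla\beta\|\le1/8$ and $\kappa\|\nabla^2\beta\|\le1$, and put $\eta=\kappa/100$. The *profiles* are the convex functions

$$\begin{aligned}
\varphi_\theta(\xi)&=\tfrac12\|\xi-(1,1)\|^2-\theta\kappa\beta(\xi),\qquad 0\le\theta\le1,\\
\varphi_A(\xi)&=\operatorname{smax}_\eta\big(\varphi_0(\xi),\ 1+\eta-3\xi_1+\xi_2\big),\\
\varphi_B(\xi)&=\varphi_A(\xi_2,\xi_1).
\end{aligned}$$

The *wells* of $\varphi_\theta$ are $(1,0)$ and $(0,1)$. The only well of $\varphi_A$ is $(1,0)$, and that of $\varphi_B$ is $(0,1)$. Let $T_e\varphi$ denote the tangent affine function of $\varphi$ at a well $e$.

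**Lemma 3.1** *The profiles have the following properties.*

(a) *Any two differ by at most $5$, and $\|\nabla\varphi-\nabla\varphi_0\|\le3$.*

(b) *$\varphi_A,\varphi_B\ge\varphi_0$. On the diagonal $\xi_1=\xi_2$, we have $\varphi_\theta=\varphi_0$ and $\varphi_A=\varphi_B\le\varphi_0+2\eta$.*

(c) *Within distance $1/4$ of a well $e$, $\varphi-T_e\varphi=\frac12\|\xi-e\|^2$. Elsewhere $\varphi-T_e\varphi\ge1/32$. The profiles $\varphi_A,\varphi_B$ equal $\varphi_0$ within distance $1/4$ of their wells.*

(d) *If $\xi$ is $\varepsilon$-M-stationary for a profile and $\varepsilon<1/8$, then $\xi$ is within $\varepsilon$ of one of its wells.*

Proof: The affine argument of $\varphi_A$ exceeds $\varphi_0$ by
$$\eta+2(\xi_2-\xi_1)-\tfrac12\|\xi\|^2=\eta+4-\tfrac12\|\xi-(-2,2)\|^2.$$
This gives (a), (b) and the local statements in (c). The rest of (c) follows by convexity.

For (d), the gradient of $\varphi_\theta$ at the origin is $(-1,-1)$. On the first axis, $|\partial_1\varphi_\theta|$ equals $|\xi_1-1|$ if $|\xi_1-1|\le1/4$ and is at least $1/8$ otherwise. The second axis is symmetric.

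The gradient of $\varphi_A$ at the origin is $(-3,1)$. On the nonnegative second axis $\partial_2\varphi_A\ge1$, because $\varphi_0$ has weight zero for $0\le\xi_2\le4$. On the nonnegative first axis, $\partial_1\varphi_A=\xi_1-1$ for $\xi_1\ge\eta$, and $\partial_1\varphi_A\le\eta-1$ otherwise. □

A *labeling* gives each $\sigma\in Q_n$ an integer *level* $V(\sigma)$ with $|V(\sigma)|\le4^n$, a profile $\varphi^\sigma$, and at most one *exit* $l\in\{1,\dots,n\}$. The exit leads to the neighbor obtained by changing $\sigma_l$. A vertex without an exit is a *sink*. The labeling is *descending* if every exit leads to a lower level.

Put $R=4^{n+2}$, $K=8R$, $\nu=1/400$ and $\varepsilon_0=c_0/n$, where $c_0$ is a small absolute constant fixed in Lemma 3.3. Let $\omega(t)=\operatorname{smax}_1(0,t-2)$. Thus $\omega=0$ on $(-\infty,1]$, $\omega(t)\ge(t-2)_+$, and $\omega'(2)=1/2$. Set
$$W=\sum_{j\le n}\big(\omega(x_j)+\omega(y_j)\big),\qquad \ell_\pi=K\sum_{j\le n}\big(\pi_j(x_j-y_j)-x_j-y_j\big).$$
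The *pieces* are
$$\begin{aligned}
p_\sigma&=\ell_\sigma+W+8V(\sigma)+\varphi^\sigma(\xi),&&\sigma\in Q_n,\\
p_\pi&=\ell_\pi+W+6R+\varphi_0(\xi),&&\pi\in\{-1,0,1\}^n\text{ with exactly two zeros}.
\end{aligned}$$
Let $a^\sigma_j$ denote the variable $x_j$ if $\sigma_j=1$, and $y_j$ otherwise. If $\sigma$ has exit $l$, it also has, for each well $e$ of its profile, the affine *cap*
$$q_{\sigma,e}=\ell_\sigma+8V(\sigma)+T_e\varphi^\sigma(\xi)+\nu(1+a^\sigma_l).$$
The objective of the labeling is

$$f=\operatorname{smax}_{\nu/4}(P,\text{ all caps})+\tfrac{\varepsilon_0}2\|z\|^2,\qquad P=\operatorname{smax}_1(\text{all pieces}).\tag{3.2}$$

Exits enter only through the caps, which satisfy

$$q_{\sigma,e}\le p_\sigma+3\nu-(\varphi^\sigma-T_e\varphi^\sigma)(\xi).\tag{3.3}$$

The function $f$ is smooth and $\nabla^2f\succeq\varepsilon_0I$. There are $2^{O(n)}$ pieces and caps. After the common term $\varphi_0$ is taken out of $P$, its arguments have first and second derivatives bounded by $2^{O(n)}$. By (3.3), caps matter only for bounded $\xi$. Hence $\|\nabla^2f\|$ and $\|\nabla f(0)\|$ are at most some $\Lambda=2^{O(n)}$ independent of the labeling. For an absolute constant $a$, therefore,

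$$f/\Lambda\in\mathcal C_m(a),\qquad \varepsilon_0/\Lambda\ge2^{-am}.\tag{3.4}$$

For $z\in R^{2m}$, let $J(z)=\{j\le n:|x_j-y_j|\le1/4\}$. Put $Z(z)=\emptyset$ if $|J(z)|\ge2$, and otherwise
$$Z(z)=\{\sigma\in Q_n:\ \sigma_j=\operatorname{sign}(x_j-y_j)\text{ for all }j\notin J(z)\}.$$
This set is empty, a vertex, or two adjacent vertices.

**Lemma 3.2** *The pieces and caps of vertices outside $Z(z)$ have weight zero near $z$. Two labelings that agree on $Z(z)$ have the same objective near $z$.*

Proof: Subtract $K\sum_{j\le n}(|x_j-y_j|-x_j-y_j)+W+\varphi_0$ from all the pieces. If $|J(z)|\le1$, some vertex of $Z(z)$ then has value at least $-R$, and each vertex outside $Z(z)$ has value at most $-K/2+R=-3R$. If $|J(z)|\ge2$, some piece with two zeros has value at least $6R-K/2=2R$, and each vertex has value at most $R$. These gaps and (3.3) allow the stated pieces and caps to be deleted near $z$. □

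**Lemma 3.3** *Let $c_0$ be sufficiently small. If the labeling is descending and $z$ is $\varepsilon_0$-M-stationary for its objective, then $Z(z)$ contains a sink.*

Proof: The vector $\nabla f(z)-\varepsilon_0z$ is a convex combination of gradients of pieces and caps. If $j\le n$ and $x_j=y_j=0$, the two $j$th components of each such gradient sum to at most $-2K+\nu$. So the alternative $u_j,v_j>0$ cannot occur. We can therefore choose $\sigma\in Q_n$ such that, with $a_j=a^\sigma_j$, the other variable of each pair is zero and $|\partial f/\partial a_j|\le\varepsilon_0$. At $z$,
$$\ell_\pi=-K\sum_j|\pi_j-\sigma_j|a_j,\qquad \partial\ell_\pi/\partial a_j=-K|\pi_j-\sigma_j|.$$

If a piece or cap with index $\pi$ has positive weight, then $p_\pi>p_\sigma-1$. This has two consequences.

- Whenever $\pi_j\ne\sigma_j$, we have $Ka_j<7R+1$, and so $a_j<1$.
- The exit of $\sigma$ does not lead to $\pi$, since that would give $p_\pi-p_\sigma\le-8+5$.

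Define a direction $d$ in the variables $a_j$ as follows. Put $d_l=-1/2$ if $l$ is the exit of $\sigma$, put $d_j=1$ for the other indices with $a_j<1$, and let the remaining components vanish. Then $\nabla W^Td\le0$.

For each index $\pi\ne\sigma$ with positive weight, $\nabla\ell_\pi^Td\le-K/2$. Indeed, if $\pi$ is a vertex, it differs from $\sigma$ outside the exit coordinate, which gives at most $-2K+K$. If $\pi$ has two zeros, we get at most $-K+K/2$ when one is at the exit, and at most $-2K+K$ otherwise. The last term of a cap adds at most $\nu$. The caps of $\sigma$ itself have derivative $-\nu/2$ along $d$.

Let $w$ be the total weight of everything except $p_\sigma$. We obtain
$$-n\varepsilon_0\le\nabla f(z)^Td\le-w\nu/2+n\varepsilon_0,$$
so $w\le4c_0/\nu\le1/2$. In particular $\sigma\in Z(z)$ by Lemma 3.2, and $P-p_\sigma\le2w$ by (3.1).

If $a_j>1$, then $\varepsilon_0\ge\partial f/\partial a_j\ge(1-w)\omega'(a_j)$. Hence $a_j<2$ and $\omega(a_j)\le\omega'(a_j)\le2\varepsilon_0$. Thus $W\le2c_0$.

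A cap with positive weight has its well within $1/4$ of $\xi$, by (3.3). Lemma 3.1(a),(c) now gives
$$\|\nabla_\xi f-\varepsilon_0\xi-\nabla\varphi^\sigma(\xi)\|\le7w.$$
A positive component of $\xi$ has partial derivative at most $\varepsilon_0$, so $\|\xi\|\le12$. Consequently $\xi$ is $O(c_0)$-M-stationary for $\varphi^\sigma$. By Lemma 3.1(d), it lies within $O(c_0)$ of a well $e$.

If $\sigma$ had an exit, we would have
$$q_{\sigma,e}-P\ge\nu-\tfrac12\|\xi-e\|^2-W-2w=\nu-O(c_0)>\nu/4$$
for small $c_0$. Then $P$ would have weight zero, contrary to $w\le1/2$. So $\sigma$ is a sink. □

## 4 Lower Bound Analysis

We first show that any subproblem can be answered without disclosing new exits. A *random profile* is $\varphi_A$, $\varphi_B$, or $\varphi_\theta$ with $\theta$ uniform on $[0,1]$, each case having probability $1/3$.

**Theorem 4.1** *Let $F$ be a set of sinks of a labeling. Let $f_\varphi$ be the objective obtained by giving every vertex of $F$ the same profile $\varphi$. Take any subproblem (2.1) and a feasible point $\zeta^0=(z^0,s^0)$ with $Z(z^0)\cap F=\emptyset$.*

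*With probability at least $1/4$ over a random profile $\varphi$, there is a valid answer $\zeta=(z,s)$ for $f_\varphi$ such that giving arbitrary exits to vertices of $F$ does not change the objective near $z$.*

Proof: The vertices of $F$ have no caps. Hence $f_\varphi(z)$ depends on $\varphi$ only through the number $\varphi(\xi)$, and is nondecreasing and $1$-Lipschitz in that number. By Lemma 3.2, the starting value $v_0=(f_\varphi+r)(\zeta^0)$ does not depend on $\varphi$.

Call a point *exposed* for $\varphi$ if $\xi$ is at distance less than $1/4$ from a well of $\varphi$ and $P-p_\sigma<1/100$ for some $\sigma\in F$. This is an open condition. At an unexposed point, (3.3) shows that every possible cap of $F$ is at most $P-\nu$, so it has no effect nearby. It suffices to find an unexposed critical point of value at most $v_0$.

For the profiles $\varphi_\theta$ we shall use the implication

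$$\beta(\xi)=1\ \text{ and }\ P-p_\sigma\le\tfrac1{50}\text{ for some }\sigma\in F\quad\Longrightarrow\quad-\partial_\theta f_{\varphi_\theta}\ge\kappa/2.\tag{4.1}$$

Indeed, $p_\sigma$ then has weight at least $3/5$ in $P$ by (3.1). Every other piece must therefore be more than $1/50$ below $P$, and no cap has positive weight.

*Step 1: removal of the constraints.* The smallest profile is $\varphi_1$, and the feasible points with $f_{\varphi_1}+r\le v_0$ form a compact set. Choose a $C^1$ function $\tilde r\ge r$ that equals $r$ on an open ball containing this set and makes $f_{\varphi_1}+\tilde r$ coercive. For $\delta>0$, define the coercive $C^1$ function
$$E_\varphi(\zeta,\tau)=f_\varphi(z)+\tilde r(\zeta)+e^\tau\sum_jc_j(\zeta)_+^2+\delta\Big(\sqrt{1+(\tau-\delta^{-2})^2}-1\Big).$$
Its value at $(\zeta^0,\delta^{-2})$ is $v_0$. Let $\mathcal G_\delta$ be the set of profiles for which $\nabla E_\varphi$ has an unexposed zero with $E_\varphi\le v_0$. This set is closed in $\{A,B\}\cup[0,1]$. We claim that its probability is at least $1/4$. This is clear if it contains $\varphi_A$ or $\varphi_B$, so suppose that it contains neither.

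*Step 2: a mountain pass.* Write $E_A,E_B,E_\theta$ for the corresponding functions. Let $\chi^*$ minimize $\max(E_A,E_B)$, with value $v^*\le v_0$. Let $\chi_A$ minimize $E_A$ on the connected component of $\{E_A\le v^*\}$ containing $\chi^*$. Then $\nabla E_A(\chi_A)=0$, since a short descent segment would remain in that component. So $\chi_A$ is exposed for $\varphi_A$, and its $\xi$-part is within $1/4$ of $(1,0)$. Define $\chi_B$ likewise; its $\xi$-part is within $1/4$ of $(0,1)$.

Put
$$M(\theta)=\inf_\Gamma\max_\Gamma E_\theta,$$
where $\Gamma$ ranges over paths from $\chi_A$ to $\chi_B$. The function $M$ is nonincreasing. The two components above form a connected subset of $\{E_0\le v^*\}$. Every open neighborhood of this set contains a path joining $\chi_A$ and $\chi_B$, so $M(0)\le v^*$.

On the other hand, every such path meets $\xi_1=\xi_2$. There $E_\theta\ge\max(E_A,E_B)-2\eta$ by Lemma 3.1(b). Thus

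$$v^*-2\eta\le M(\theta)\le v^*.\tag{4.2}$$

At $\chi_A$ the profiles $\varphi_A$ and $\varphi_0$ agree. Increasing $\theta$ raises $P-p_\sigma$ by at most $\kappa\le1/100$, so (4.1) applies there for every $\theta$. The same holds at $\chi_B$. Hence both endpoints have $E_\theta\le v^*-\kappa\theta/2$, which is less than $M(\theta)$ when $\theta>4\eta/\kappa=0.04$.

*Step 3: location of the pass.* By (4.2), the set where $M'\le-\kappa/4$ has measure at most $8\eta/\kappa=0.08$. So a set of $\theta\in(0.04,1)$ of measure at least $0.88$ has $M'(\theta)>-\kappa/4$. Fix such a $\theta$. We show that $\nabla E_\theta$ vanishes somewhere in the compact set
$$\mathcal K=\{E_\theta=M(\theta),\ -\partial_\theta E_\theta\le\kappa/4\}.$$

Suppose not. The flow of a smooth descent field supported near $\mathcal K$ gives a continuous map $D$ that fixes $\chi_A,\chi_B$ and never increases $E_\theta$, with $E_\theta\circ D<M(\theta)$ on a neighborhood $O$ of $\mathcal K$.

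For small $h>0$, choose a path $\Gamma_h$ on which $E_{\theta-h}\le M(\theta)+\kappa h/4$. At any point of this path with $E_\theta\ge M(\theta)$, we have
$$E_\theta\le M(\theta)+\kappa h/4,\qquad (E_{\theta-h}-E_\theta)/h\le\kappa/4.$$
These points are bounded and can accumulate only in $\mathcal K$ as $h\to0$. They therefore lie in $O$ for small $h$. Then $E_\theta<M(\theta)$ on all of $D(\Gamma_h)$, a contradiction.

The points of $\mathcal K$ are unexposed by (4.1). So $\mathcal G_\delta$ has probability at least $0.88/3>1/4$, as claimed.

*Step 4: passage to the limit.* With probability at least $1/4$, the profile belongs to $\mathcal G_{1/k}$ for infinitely many $k$. Take corresponding zeros $(\zeta^k,\tau_k)$. Since $E_\varphi\le v_0$, the points $\zeta^k$ are bounded and $\tau_k\ge k^2-O(k)$. The equation $\partial_\tau E_\varphi=0$ gives
$$e^{\tau_k}\sum_jc_j(\zeta^k)_+^2\le1/k.$$
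Any accumulation point $\zeta$ is therefore feasible, unexposed, and of value at most $v_0$. Near it $\tilde r=r$. The multipliers $\lambda_j^k=2e^{\tau_k}c_j(\zeta^k)_+$ show that $\zeta$ is critical. This completes the proof. □

In the next two proofs we work with the unscaled objectives (3.2) and the accuracy $\varepsilon_0$. This suffices by (3.4), since $r$ can be rescaled too. We also precede each solve by an evaluation at its starting point, and we evaluate the final output. A method with $T$ requests then generates at most $2T+1$ *tasks*.

**Theorem 4.2** *There are absolute constants $a,c>0$ such that the following holds for all large $m$. For every deterministic method making at most $c2^m/\sqrt m$ requests, there are $f\in\mathcal C_m(a)$ and valid answers for which its output is not $2^{-am}$-M-stationary.*

Proof: A standard consequence of Harper's theorem [5] is that every $A\subseteq Q_n$ with $|A|\le2^{n-1}$ has at least $c_1|A|/\sqrt n$ neighbors outside $A$, for an absolute $c_1>0$. Hence, if $|S|<c_12^{n-2}/\sqrt n$, the graph $Q_n\setminus S$ has a component with more than $2^{n-1}$ vertices. Otherwise some union of components would have size between $2^{n-2}$ and $2^{n-1}$, with all its outside neighbors in $S$.

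We maintain a set $S$, initially empty, and add at most two vertices per task. For small $c$, the large component $U$ of $Q_n\setminus S$ exists throughout. Each vertex outside $U$ will have a final label, with an exit leading to a lower level or into $U$. Levels fixed during task $k$ will lie in
$$[-3k2^n,\ -3(k-1)2^n).$$
So later levels are lower than earlier ones, and all have absolute value at most $4^n$.

At task $k$, temporarily make each $\sigma\in U$ a sink of level $-3k2^n+N(\sigma)$, where $N(\sigma)$ is the size of the largest component of $U\setminus\{\sigma\}$.

For an evaluation, let $z$ be the requested point and give $U$ any profile. For a solve, apply Theorem 4.1 with $F=U$, and choose a profile and an answer $(z,s)$ that it provides. Its hypothesis holds because the preceding task removed $Z(z^0)$ from $U$.

Add $Z'=Z(z)\cap U$ to $S$, and let $U'\subseteq U$ be the new large component. If $Z'$ is empty, nothing is fixed. Otherwise the vertices of $Z'$ keep their levels and profile, and those adjacent to $U'$ receive exits into $U'$. At least one is adjacent, since $U$ is connected.

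Suppose that $Z'=\{\sigma,\sigma'\}$ and only $\sigma'$ is adjacent to $U'$. Then $N(\sigma')=|U'|$, whereas $N(\sigma)\ge|U'|+1$. So $\sigma$ can be given the exit to its lower neighbor $\sigma'$.

Each remaining vertex of $U\setminus U'$ receives any profile and the level $-3k2^n+2^n+d$, where $d$ is its distance to $Z'$ within $U$. Its exit follows a shortest path to $Z'$. This restores the invariant.

All labels on $Z(z)$ are now final, and we answer according to them. By Lemma 3.2 and Theorem 4.1, the answer is valid for every completion of the labeling. After the last task, make the remaining vertices sinks of a still lower level. The labeling is descending, and the output $z$ has no sink in $Z(z)$. Lemma 3.3 completes the proof. □

**Theorem 4.3** *There are absolute constants $a,c>0$ such that the following holds for all large $m$. For every randomized method making at most $c2^{m/2}$ requests, there are $f\in\mathcal C_m(a)$ and a rule for giving valid answers under which its output is $2^{-am}$-M-stationary with probability at most $1/10$.*

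Proof: We first define a random objective. Let $X_0=(1,\dots,1)$. Obtain $X_t$ from $X_{t-1}$ by replacing coordinate $t$, counted modulo $n$, by a fresh random sign. Let $\sigma_0,\sigma_1,\dots$ be the successive positions after deleting steps without a move. Draw independent random profiles $\varphi^{(0)},\varphi^{(1)},\dots$.

In the labeling $\mathcal L_k$, the vertex $\sigma_i$, for $i\le k$, has level $-i$ and profile $\varphi^{(i)}$. Its exit leads to $\sigma_{i+1}$ if $i<k$, and $\sigma_k$ is a sink. For a repeated vertex we use its last occurrence. Every other vertex has profile $\varphi_0$ and level equal to its distance from $X_0$, and its exit is the first coordinate in which it differs from $X_0$.

These labelings are descending. The true labeling is the one reached at time $L=\lfloor2^{n/2}/10\rfloor$.

We answer the tasks in stages. A stage starts at a time $t$ when the walk has just reached $\sigma_k$, so that $\varphi^{(k)}$ has not yet been used. For an evaluation, the candidate $z$ is the requested point. For a solve, apply Theorem 4.1 to $\mathcal L_k$ with $F=\{\sigma_k\}$. With conditional probability at least $1/4$, it supplies a candidate answer $(z,s)$. The candidates can be chosen measurably, since the unexposed valid answers form compact sections of a Borel set.

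Let $v,v'$ be the at most two elements of $Z(z)\setminus\{\sigma_k\}$. Order them so that $v'$ is not the neighbor of $\sigma_k$ in coordinate $t+1$. The stage *succeeds* if there is a candidate and the signs drawn at times $t+1$ and $t+2$ differ from the corresponding coordinates of $v$ and $v'$, respectively. Conditions on absent elements are omitted. Success has conditional probability at least $1/16$.

The stage ends at the first move after time $t+2$, so its expected length is $4$. On success, we give the candidate answer, using $\mathcal L_k$ with the exit of $\sigma_k$ added. On failure, we repeat the task in a new stage.

Call it a *collision* if, for some $t$ and $t'$ with $t+n\le t'\le L$, either $X_{t'}=X_t$, or $X_{t'}\in Z(z)$ for the candidate of a stage starting at $t$. We stop the simulation at a collision or at time $L$. The vertex $X_{t'}$ is uniform and independent of $X_t$ and that candidate. So a collision has probability at most $3L^22^{-n}\le0.03$.

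Suppose that there is no collision. In $n$ consecutive steps each coordinate is drawn only once, so the path $\sigma_0,\sigma_1,\dots$ has no repetition up to time $L$. After a successful stage starting at $t$, the walk avoids $v$ and $v'$ at times $t+1,\dots,t+n$, by the success condition and the ordering. It avoids them afterwards because there is no collision.

Thus the labels on $Z(z)$ used in the answer are the true ones, and no later position of the walk enters $Z(z)$ by a move. In particular, the hypothesis $\sigma_k\notin Z(z^0)$ holds in each solve stage. By Lemma 3.2 and Theorem 4.1, all answers are valid. If all tasks finish by time $L$, the output has no sink in its set $Z(z)$, and Lemma 3.3 shows that it is not $\varepsilon_0$-M-stationary.

The expected duration of the stopped simulation is at most $64(2T+1)$. For small $c$ and large $m$, Markov's inequality bounds the probability of reaching time $L$ by $0.07$.

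Define the solver to follow the simulation as long as it runs and its answers are valid. After that, it evaluates the true objective and returns global minimizers. The method succeeds with probability at most $0.03+0.07$, averaged over the walk and the profiles. Some fixed realization has the same property. This completes the proof. □

Combining Theorems 2.2, 4.2 and 4.3, we obtain the following result.

**Corollary 4.1** *Let $a$ be a sufficiently large absolute constant. In the model of Section 2, the worst-case number of requests needed on $\mathcal C_m(a)$ is $\Theta(2^m/\sqrt m)$ for deterministic methods and $\Theta(2^{m/2})$ for randomized methods with success probability $2/3$. This holds for each of three goals: a $2^{-am}$-M-stationary point, an M-stationary point, and a B-stationary point.*

## 5 Concluding Remarks

We have determined, up to constant factors, how many first-order subproblem solves are needed for M- or B-stationarity in problem (1.1). The result measures the strength of the Hessian hypothesis in [12]. If the solver guarantees any bound $-\alpha I$ fixed in advance, one call gives approximate M-stationarity. Without such a guarantee, exponentially many calls are necessary at accuracy $2^{-am}$, even with randomization and warm starts. Since computation on known data is free, this also applies to methods that solve linearized complementarity problems globally between calls.

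The lower bounds concern the worst valid answers, and do not predict the typical behavior of a particular solver. The model excludes subproblems whose constraints contain $f$ itself, and solvers with stronger guarantees obtained by treating the complementarity set directly. Our objectives have condition number $2^{O(m)}$. We do not know whether the same sharp rates hold for bounded condition number.

## References

[1] S. Aaronson, *Lower bounds for local search by quantum arguments*, SIAM Journal on Computing, 35 (2006), 804–824.

[2] D. Aldous, *Minimization algorithms and random walk on the d-cube*, Annals of Probability, 11 (1983), 403–413.

[3] R. Andreani, J.M. Martínez, and B.F. Svaiter, *A new sequential optimality condition for constrained optimization and algorithmic consequences*, SIAM Journal on Optimization, 20 (2010), 3533–3554.

[4] A. Basu, *Complexity of optimizing over the integers*, Mathematical Programming, 200 (2023), 739–780.

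[5] L.H. Harper, *Optimal numberings and isoperimetric problems on graphs*, Journal of Combinatorial Theory, 1 (1966), 385–393.

[6] Z. Hu, X. Liu, S. Zeng, and J. Zhang, *Randomized branch methods with inexact subproblems for Bouligand stationarity in linear and quadratic programs with complementarity constraints*, arXiv:2609.29888, 2026.

[7] L. Jeanjean, *On the existence of bounded Palais–Smale sequences and application to a Landesman–Lazer-type problem set on $R^N$*, Proceedings of the Royal Society of Edinburgh A, 129 (1999), 787–809.

[8] H.Th. Jongen, J.-J. Rückmann, and V. Shikhman, *MPCC: Critical point theory*, SIAM Journal on Optimization, 20 (2009), 473–484.

[9] A. Kadrani, J.-P. Dussault, and A. Benchakroun, *A new regularization scheme for mathematical programs with complementarity constraints*, SIAM Journal on Optimization, 20 (2009), 78–103.

[10] C. Kanzow and A. Schwartz, *A new regularization method for mathematical programs with complementarity constraints with strong convergence properties*, SIAM Journal on Optimization, 23 (2013), 770–798.

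[11] C. Kanzow and A. Schwartz, *The price of inexactness: Convergence properties of relaxation methods for mathematical programs with complementarity constraints revisited*, Mathematics of Operations Research, 40 (2015), 253–275.

[12] G.H. Lin and M. Fukushima, *A modified relaxation scheme for mathematical programs with complementarity constraints*, Annals of Operations Research, 133 (2005), 63–84. Theorem numbers refer to the manuscript of January 30, 2002.

[13] G.H. Lin and M. Fukushima, *Hybrid approach with active set identification for mathematical programs with complementarity constraints*, Journal of Optimization Theory and Applications, 128 (2006), 1–28.

[14] D.C. Llewellyn, C. Tovey, and M. Trick, *Local optimization on graphs*, Discrete Applied Mathematics, 23 (1989), 157–178.

[15] A.S. Nemirovski and D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

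[16] A. Nurkanović and S. Leyffer, *A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints*, arXiv:2501.13835, 2025.

[17] H. Scheel and S. Scholtes, *Mathematical programs with complementarity constraints: Stationarity, optimality, and sensitivity*, Mathematics of Operations Research, 25 (2000), 1–22.

[18] S. Scholtes, *Convergence properties of a regularization scheme for mathematical programs with complementarity constraints*, SIAM Journal on Optimization, 11 (2001), 918–936.

[19] M. Struwe, *The existence of surfaces of constant mean curvature with free boundaries*, Acta Mathematica, 160 (1988), 19–64.
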